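# Gradient Tracking Beyond the $1/(p\varepsilon)$ Rate: Stepsize Warm-up and Weak Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient tracking (GT) on $n$ nodes with $L$-smooth losses. The convex and non-convex bounds of Koloskova, Lin and Stich, and their later refinements, contain a term of order at least $L/(p\varepsilon)$, where $p$ measures the spectral gap of the mixing matrix.

For convex losses, we show that warming up the stepsize reduces this term to $L/(c\varepsilon)+p^{-1}\sqrt{L/\varepsilon}$. Here $c\ge p$ measures the distance of the spectrum from $-1$. Linear speedup is preserved, and the initial heterogeneity enters only through an additive logarithm. No constant stepsize achieves this rate. For $c=1$, the new noiseless rate is optimal among all unimodal schedules.

For $\rho$-weakly convex losses, we reduce the term to $(L/c^2+\sqrt{L\rho}/p)/\varepsilon$, with stationarity measured by the Moreau envelope. We also show that the stepsize threshold $p/\sqrt{L\rho}$ is sharp. The case $\rho=L$ covers all smooth losses and the usual gradient norm.

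## 1 Introduction

Gradient tracking [1, 2] lets a network minimize an average of local losses without a coordinator and without bias from heterogeneous data. Koloskova, Lin and Stich [3] bounded its complexity by three terms: the statistical term of mini-batch SGD, a network noise term, and an optimization term that remains when gradients are exact.

Later work removed logarithms [4] and sharpened the noise term for strongly convex losses [6]. In the general convex and non-convex cases, the optimization term has remained $1/p$ times that of gradient descent. On a ring, this is a factor of order $n^2$.

We show that, for convex losses, this factor is caused by keeping the stepsize constant. A small stepsize is slow. A large one displaces the average iterate before the tracking variables have mixed. A stepsize that grows by about $p^2/L$ per iteration avoids both problems. For non-convex losses, the coefficient of $1/p$ is the geometric mean of the positive and negative curvature bounds.

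Tables 1 and 2 compare the rates. The notation is defined in Section 3, and $N=1/p+1/c^3\le 2/(pc^2)$.

**Table 1.** General convex case. All upper bounds also contain $\sigma^2R_0^2/(n\varepsilon^2)$.

| Reference | Network noise term | Optimization term |
|---|---|---|
| [3], up to logarithms | $\frac{\sqrt L\sigma R_0^2}{\sqrt p\,c\,\varepsilon^{3/2}}$ | $\frac{L(R_0^2+\tilde R_0^2)}{pc\,\varepsilon}$ |
| [4], adapt-then-combine form, $W\succeq0$ | $\frac{\sqrt L\sigma R_0^2}{\sqrt p\,\varepsilon^{3/2}}$ | $\frac{L(R_0^2+\tilde R_0^2)}{p\,\varepsilon}$ |
| Theorem 2(a), any constant stepsize | | $\Omega\big(\frac{LR_0^2}{p\,\varepsilon}\big)$ |
| Theorem 1, warm-up | $\frac{\sqrt{LN}\sigma R_0^2}{\varepsilon^{3/2}}$ | $\frac{LR_0^2}{c\,\varepsilon}+\frac1p\sqrt{\frac{LR_0^2}{\varepsilon}}+\frac1p\log\big(2+\frac{\tilde R_0^2}{cR_0^2}\big)$ |

**Table 2.** Non-convex case.

| Reference | Criterion | Optimization term, divided by $(F_0+L\tilde R_0^2)/\varepsilon$ |
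|---|---|---|
| [3], up to logarithms | gradient norm | $L/(pc)$ |
| Theorem 1, $\rho=L$ | gradient norm | $L/c^2+L/p$ |
| Theorem 1, $\rho\le L$ | Moreau envelope | $L/c^2+\sqrt{L\rho}/p$ |

**Contributions.**

- We remove $p$ from the $1/\varepsilon$ term of the convex rate. The method uses no momentum and no extra communication, and each node computes its own output.
- We prove that this is impossible with a constant stepsize, and we give a matching lower bound for unimodal schedules.
- We prove a non-convex rate that adapts to weak convexity, with a sharp stepsize threshold.

## 2 Related Work

**Gradient tracking.** The closest results are [3] and the convex analysis of Alghunaim and Yuan [4]. The same authors treat the non-convex case in [5]. All three use constant stepsizes of order at most $p/L$ when $p$ is small.

For strongly convex losses, Alghunaim, Cai and Sayed [6] identified the additive form of the noise factor $N$, refined it by spectral weights, and proved a matching lower bound. That factor is theirs; we obtain it here without strong convexity. Tian, Chai and Xu [7] use transfer functions to study worst-case linear rates of two other GT variants with constant stepsizes.

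**Other decentralized methods.** NIDS [8] admits network-independent stepsizes. Momentum and accelerated gossip give better complexities than plain GT [9, 10]. Our upper and lower bounds concern the plain recursion analyzed in [3].

**Growing stepsizes.** A linearly growing stepsize also drives the accelerated primal-dual method of Chambolle and Pock [11]. In centralized optimization, benefits of warm-up have been proved under generalized smoothness [12]. The effect studied here comes from the network and occurs under ordinary smoothness.

**Proof techniques.** We test the dynamics against filtered iterates. This is the multiplier method of Zames and Falb [13], brought to optimization in [14]; Han [15] applies dissipativity to GT numerically. The Moreau envelope criterion follows [16], and exponential averages serve as stationarity certificates in [17]. One of our lower bounds splits Nesterov's chain function between nodes, as in [9], and uses exponential weights in the manner of Combes and Thomas [18].

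## 3 Setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, and assume $f^\star=\inf f>-\infty$.

### 3.1 Notation

For $X=(x_1,\dots,x_n)$ and $X'$ in $(\mathbb R^d)^n$, let $X\cdot X'=\frac1n\sum_ix_i^\top x_i'$ and $|X|^2=X\cdot X$. We identify $x\in\mathbb R^d$ with $(x,\dots,x)$. The node average is $\bar X$, and $\Pi X=X-\bar X$ is the disagreement. The function $F(X)=\frac1n\sum_if_i(x_i)$ has gradient $\nabla F(X)=(\nabla f_i(x_i))_i$ for this inner product.

The initial point $X_0$ is deterministic. With $x^\star$ a minimizer in the convex case, put
$$F_0=f(\bar X_0)-f^\star,\qquad R_0=|\bar X_0-x^\star|,\qquad \tilde R_0^2=|\Pi X_0|^2+L^{-2}|\Pi\nabla F(X_0)|^2 .$$

Throughout, $\alpha\in(0,1/100]$ is a sufficiently small absolute constant. The symbols $C$ and $\lesssim$ denote absolute constants that do not depend on $\alpha$. Constants in the final iteration counts may depend on $\alpha$.

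### 3.2 Algorithm

Let $G_t=\nabla F(X_t)$, and let $g_t=G_t+\xi_t$ collect the stochastic gradients. GT is
$$X_{t+1}=W(X_t-\gamma_tY_t),\qquad Y_{t+1}=WY_t+g_{t+1}-g_t,\qquad Y_0=g_0 .\tag{GT}$$
For constant $\gamma_t$, this is Algorithm 1 of [3].

In the convex case, assume $R_0>0$ and let $\chi=1+\tilde R_0^2/(cR_0^2)$. The *warm-up schedule* with cap $\gamma$ is
$$\gamma_0=\min\Big\{\gamma,\frac{\alpha p}{L\chi}\Big\},\qquad \gamma_{t+1}=\min\Big\{(1+\alpha p)\gamma_t,\ \gamma_t+\frac{\alpha p^2}{L},\ \gamma\Big\}.\tag{1}$$
It grows geometrically up to $p/L$ and linearly afterwards. Hence $\gamma_t=\gamma$ for all
$$t\ge T_0:=\Big\lceil\frac{2\log(\chi/\alpha)}{\alpha p}\Big\rceil+\Big\lceil\frac{\gamma L}{\alpha p^2}\Big\rceil .$$
The output is $\hat X=(\hat x_i)_i=\sum_{t=0}^Tw_tX_t$, where the weights $w_t\propto(\min\{t-T/2,\,T-t\})_+$ sum to one.

### 3.3 Assumptions

**Assumption 1 (Mixing).** $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. As in [3],
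$$p=1-\max\{|\lambda_2|,|\lambda_n|\}^2,\qquad c=1-\min\{\lambda_n,0\}^2\ge p .$$

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Noise).** Given the past, the $n$ components of $\xi_t$ are independent and centered, and $\mathbb E|\xi_t|^2\le\sigma^2$. In particular, $\mathbb E|\bar\xi_t|^2\le\sigma^2/n$.

In the non-convex case, let $\rho\in(0,L]$ be such that every $f_i+\frac\rho2|\cdot|^2$ is convex. The choice $\rho=L$ is always valid. Define the Moreau envelope
$$\phi(x)=\min_y\{f(y)+2\rho|y-x|^2\},$$
and denote the minimizer by $x^+$. Then $\nabla\phi(x)=4\rho(x-x^+)=\nabla f(x^+)$. The map $x\mapsto x^+$ is $\frac43$-Lipschitz, so $\nabla\phi$ is $10\rho$-Lipschitz. For $\rho=L$, smoothness gives $|\nabla f(x)|\le\frac54|\nabla\phi(x)|$.

## 4 Convergence results

### 4.1 Main theorem

**Theorem 1.** *Let Assumptions 1–3 hold, and let $N=1/p+1/c^3$.*

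**General convex.** *Let each $f_i$ be convex and let $f$ have a minimizer. Use schedule (1) with $\gamma\le\alpha c/L$. For $T\ge2T_0$,*
$$\frac1n\sum_{i=1}^n\mathbb Ef(\hat x_i)-f^\star\lesssim\frac{R_0^2}{\gamma T}+\frac{\gamma\sigma^2}n+LN\gamma^2\sigma^2 .\tag{2}$$
*For a suitable cap $\gamma$, the left side is at most $\varepsilon$ after*
$$\mathcal O\left(\frac{\sigma^2R_0^2}{n\varepsilon^2}+\frac{\sqrt{LN}\,\sigma R_0^2}{\varepsilon^{3/2}}+\frac{LR_0^2}{c\,\varepsilon}+\frac1p\sqrt{\frac{LR_0^2}\varepsilon}+\frac{\log(2\chi)}p\right)\quad\text{iterations.}$$

**Non-convex.** *Let $L_\rho=L/c^2+\sqrt{L\rho}/p$, and use a constant stepsize $\gamma\le\alpha/L_\rho$. For $T\ge1$,*
$$\frac1{T+1}\sum_{t=0}^T\mathbb E|\nabla\phi(\bar X_t)|^2\lesssim\frac{F_0}{\gamma T}+\frac{\rho\gamma\sigma^2}n+\rho LN\gamma^2\sigma^2+\frac{L_\rho L\tilde R_0^2}T .\tag{3}$$
*For a suitable $\gamma$, the left side is at most $\varepsilon$ after*
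$$\mathcal O\left(\frac{\rho\sigma^2F_0}{n\varepsilon^2}+\frac{\sqrt{L\rho N}\,\sigma F_0}{\varepsilon^{3/2}}+\Big(\frac L{c^2}+\frac{\sqrt{L\rho}}p\Big)\frac{F_0+L\tilde R_0^2}\varepsilon\right)\quad\text{iterations.}$$

### 4.2 Lower bounds

Define the *error at time $T$* as the minimum of $f-f^\star$ over the convex hull of $\bar X_0,\dots,\bar X_T$. For convex $f$, a lower bound on this error applies to the last iterate, to every weighted average, and to the left side of (2).

**Theorem 2.** *Let $n$ be even, $\sigma=0$, and $W=(1-\delta)I+\frac\delta n\mathbf 1\mathbf 1^\top$ with $0<\delta\le\frac14$, so that $c=1$ and $\delta\le p\le2\delta$. Fix $L,R_0>0$.*

**(a) Constant stepsizes.** *For every $T\ge1/p$, there is a convex instance with $d=2$ and $\tilde R_0=R_0$ on which every constant stepsize $\gamma\in(0,2/L]$ has error at least $LR_0^2/(2048\,pT)$.*

**(b) General schedules.** *Let $T\ge1$ and $\gamma_0,\dots,\gamma_T\in[0,2/L]$, and put*
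$$V=\sum_{t<T}\Big|\log\frac{L\gamma_{t+1}+p}{L\gamma_t+p}\Big|.$$
*There is a convex quadratic instance with $\tilde R_0\le R_0$ whose error is at least*
$$\frac{LR_0^2}C\max\Big\{\frac1T,\ \frac1{(1+pT+V)^2}\Big\}.$$

**(c) Weak convexity.** *For $0<\rho\le L/24$, there are $L$-smooth, $\rho$-weakly convex quadratics with strongly convex average, and an initial point, such that $\bar X_t$ is unbounded for every constant $\gamma\ge10p/\sqrt{L\rho}$.*

Constant stepsizes above $2/L$ already diverge on $f_i=\frac L2|x|^2$.

## 5 Discussion

### 5.1 The effect of warm-up

Take $\sigma=0$, $c=1$ and $\tilde R_0\le R_0$. A schedule that first rises and then falls has $V\le2\log(1+2/p)$. For $LR_0^2/\varepsilon\ge C\log^2(2/p)$, Theorems 1 and 2(b) therefore show that the best worst-case complexity among such unimodal schedules is
$$\Theta\Big(\frac{LR_0^2}\varepsilon+\frac1p\sqrt{\frac{LR_0^2}\varepsilon}\Big).$$
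Constant stepsizes need $\Omega(LR_0^2/(p\varepsilon))$ iterations. No sharper analysis of constant-stepsize GT can therefore give the convex part of Theorem 1.

For $\varepsilon\le p^2LR_0^2$, GT with warm-up matches centralized gradient descent and gains the full factor $1/p$. On a ring with weights $1/3$ and $\varepsilon=LR_0^2/n^4$, the bound drops from order $n^6$ to order $n^4$.

### 5.2 Parameter $c$

The optimization term no longer contains the product $pc$. The cap $\gamma\lesssim c/L$ is necessary. For $f_i=\frac L2|x|^2$, a mode $\lambda_n<0$ has characteristic polynomial $(z-\lambda_n)^2+\gamma L\lambda_n(z-1)$. The product of its roots is $1-c+\gamma L|\lambda_n|$, which must not exceed one (compare [6, Theorem 2]).

### 5.3 Comparison to prior GT literature

For $\varepsilon\le LR_0^2$, our convex iteration count is never larger than that of [3], up to a constant. We bound the loss at a time-averaged iterate, whereas [3] bounds the time average of the loss. Theorem 2(a) applies to both criteria, so changing the output alone cannot give the improvement.

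For $\rho=L$, the non-convex result has the assumptions and criterion of [3]. It removes the logarithms and replaces $1/(pc)$ by $1/p+1/c^2$. It also replaces the noise coefficient $1/(\sqrt pc)+1/(p\sqrt n)$ by $\sqrt N$. (We quote the coefficient that follows from the consensus recursion in the appendix of [3]; the theorem there prints the two denominators added.)

For $\rho\ll L$, the Moreau criterion is weaker than the gradient norm at $\bar X_t$. It certifies a small gradient at the proximal point $\bar X_t^+$.

We do not treat the strongly convex case, and our lower bounds concern only the noiseless terms.

## 6 Proof sketch of the main theorem

We view the whole trajectory as one vector. For sequences indexed by $0,\dots,T$, put
$$\langle u,v\rangle=\sum_tu_t\cdot v_t,\qquad\langle u,v\rangle_\gamma=\sum_t\gamma_t\,u_t\cdot v_t .$$
The corresponding norms and operator norms are $\|\cdot\|$ and $\|\cdot\|_\gamma$. Let $S$ be the delay, $(Sv)_t=v_{t-1}$, where entries with negative index are zero. Let $(\Gamma v)_t=\gamma_tv_t$ and $B=(I-WS)^{-1}$.

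The recursion (GT) gives $Y=(I-S)Bg$. Therefore
$$\bar X_{t+1}=\bar X_t-\gamma_t\bar g_t,\qquad \Pi X=(W^t\Pi X_0)_t-Kg,\qquad K:=WSB\,\Gamma(I-S)B\,\Pi .\tag{4}$$
These operators act separately on each eigenspace of $W$. For a constant stepsize and an eigenvalue $\lambda\neq1$, we have $K=\gamma H(S)$, where
$$H(z)=\frac{\lambda z(1-z)}{(1-\lambda z)^2}=\sum_{m\ge1}\big(m\lambda^m-(m-1)\lambda^{m-1}\big)z^m .\tag{5}$$

**Key Lemma.** The coefficients in (5) appear in [3], where they are estimated in absolute value. Since $\|K\|$ can be of order $\gamma/p$, that approach needs $\gamma L\lesssim p$. We use the sign of a quadratic form instead.

Call a schedule *admissible* if
$$0<\gamma_t\le\gamma\le\alpha c/L,\qquad0\le\gamma_{t+1}-\gamma_t\le\min\{\alpha p\gamma_t,\ \alpha p^2/L\}.$$
Both schedules in Theorem 1 are admissible. With $\theta=1-c$, define the multiplier
$$M=I+\tfrac\theta c(I-S^2)=\tfrac1c(I-\theta S^2).$$

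**Lemma 3 (Near positivity).** *For an admissible schedule and every sequence $v$,*
$$\langle v,MKv\rangle_\gamma\ge-\frac{C\alpha}L\|v\|_\gamma^2 .$$

**Perturbations.** The initial conditions cost an amount governed by $\gamma_0$, not by the cap. This is where warm-up helps.

**Lemma 4.** *For an admissible schedule, $P\in\{I,M\}$, and a constant sequence $Z$,*
$$\|P(W^t\Pi X_0)_t\|_\gamma^2\lesssim\frac{\gamma_0}{pc}|\Pi X_0|^2,\qquad\|PKZ\|_\gamma^2\lesssim\frac{\gamma_0^3}{p^3}|Z|^2,\qquad\mathbb E\|PK\xi\|_\gamma^2\lesssim T\gamma^3N\sigma^2 .$$

**Consensus Distance.** We need only the time-averaged iterates to be close to consensus.

**Lemma 5.** *For schedule (1) with $\gamma\le\alpha c/L$, for $T\ge2T_0$, and for every sequence $v$,*
$$\Big|\sum_tw_t(Kv)_t\Big|^2\lesssim\frac{\|v\|_\gamma^2}{L^2\gamma T}.$$

The convex result follows by testing (4) against the gradients through $M$. In the non-convex case, we compare each iterate with an exponential average of past iterates instead of a minimizer. Appendix B gives the full proofs.

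## 7 Conclusion

On convex problems, the term $1/(p\varepsilon)$ is unavoidable for GT with a constant stepsize, and a warm-up removes it. On weakly convex problems, its coefficient is at most of order $\sqrt{L\rho}$. We leave open whether the convex rate holds for the last iterate, and whether rapidly oscillating schedules can do better.

## Appendix A. Proof of Theorem 2: Lower Bounds

Let $\lambda=1-\delta$. Give half of the nodes the sign $s_i=1$ and the others $s_i=-1$. In parts (a) and (b), rescaling lets us take $L=1$ and any convenient value of $R_0$.

### A.1 Constant stepsizes

Let $\tau=\lfloor1/(2\delta)\rfloor$, so that $1/(4p)\le\tau\le T$, and let $\mu=\tau/(64T)$. Let $h(a)=a^2/2$ for $|a|\le1$ and $h(a)=|a|-1/2$ otherwise. Define
$$f_i(a,b)=\mu h(a)+\tfrac18(s_ib-a)_+^2-s_ib .$$
These functions are convex and $1$-smooth. Their average satisfies $f\ge\mu h(a)$ and has minimum $0$ at the origin. Start all nodes at $(1,0)$, so that $R_0=\tilde R_0=1$.

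By symmetry, node $i$ holds $(a_t,s_ib_t)$. Its gradient is $(\mu h'(a_t)-\psi_t,\ s_i(\psi_t-1))$, where $\psi_t=\frac14(b_t-a_t)_+$. Let $\Psi_t=\gamma\sum_{j<t}\psi_j$, which is nondecreasing. The coefficients in (5) are at most $1$, and their partial sums are $t\lambda^t$. Hence (4) gives
$$|a_t-1-\Psi_t|\le\gamma\mu t,\qquad b_t\ge\gamma t\lambda^t-\Psi_t .$$
For $j\le\tau$ we have $\lambda^j\ge\frac12$, and so $4\psi_j\ge\gamma j/4-1-2\Psi_j$.

*Claim: if $t\le\tau$ and $\gamma t>32$, then $\Psi_t\ge\gamma t/32$.* Suppose not. Since $\gamma\le2$, we have $t>16$, so at least $t/3$ integers $j$ lie in $[t/2,t)$. Each of them satisfies
$$4\psi_j\ge\gamma t/8-1-\gamma t/16\ge\gamma t/32 .$$
Then $\Psi_t\ge(\gamma t)^2/384\ge\gamma t/12$, a contradiction.

Now let $t\le T$ and $t'=\min\{t,\tau\}$. Since $\mu t\le t'/64$, we have $a_t\ge1+\Psi_{t'}-\gamma t'/64$. If $\gamma t'\le32$, this is at least $\frac12$. Otherwise it is at least $1$, by the claim. Thus $a\ge\frac12$ on the convex hull of the iterates, and there $f\ge\mu/8\ge1/(2048pT)$. ∎

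### A.2 General schedules

For $f_i(x)=x^2/(8T)$ started at $1$, the iterates stay in $[\frac12,1]$ up to time $T$. The error is then at least $1/(32T)$, which proves the first bound.

For the second bound, work in dimension $k\ge2$, with coordinates $x^1,\dots,x^k$. Give the nodes with sign $\pm$ the functions
$$f_+(x)=\tfrac14(x^1-1)^2+\tfrac14\sum_{j<k,\ j\text{ even}}(x^j-x^{j+1})^2,\qquad f_-(x)=\tfrac14\sum_{j<k,\ j\text{ odd}}(x^j-x^{j+1})^2 .$$
Start at $0$. Then $f^\star=0$, $R_0^2=k$ and $\tilde R_0\le1$. By Cauchy–Schwarz, $f(x)\ge(1-x^k)^2/(8k)$.

Let $X^\circ$ equal the first unit vector on the $+$ nodes and zero on the others. Put $X'_t=X_t-X^\circ$. Then $G_t=\mathcal AX_t'$, where $0\preceq\mathcal A\preceq I$ is the Hessian of $F$.

Define a norm $|\cdot|_*$ by first multiplying coordinate $j$ by $2^{\lfloor j/2\rfloor}$ on the $+$ nodes and by $2^{\lceil j/2\rceil}$ on the $-$ nodes. The weights are constant on the blocks of $\mathcal A$, so $\mathcal A$ and $I-\gamma_t\mathcal A$ have norm at most $1$. The two weightings differ by a factor between $1$ and $2$, so $\Pi$ has norm at most $2$.

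Let $Z_t=G_t-Y_t$. Then $Z_0=0$ and $Z_{t+1}=Z_t+\delta\Pi Y_t$. Define
$$q_t=(\gamma_t+p)Z_t/\delta,\qquad \mathcal N_t=1+|X_t'|_*+|q_t+\Pi X_t'|_* .$$
We have $|Z_t|_*\le|q_t|_*\le2\mathcal N_t$, $|Y_t|_*\le3\mathcal N_t$ and $\gamma_t|Z_t|_*\le2\delta\mathcal N_t$.

Write $\approx$ for equality up to a vector of $*$-norm at most $Cp\,\mathcal N_t$. Since $W=I-\delta\Pi$,
$$X'_{t+1}\approx X_t'-\gamma_tY_t\approx(I-\gamma_t\mathcal A)X_t',\qquad q':=(\gamma_t+p)Z_{t+1}/\delta\approx q_t+\gamma_t\Pi Y_t .$$
The terms in $Y_t$ cancel in $q'+\Pi X'_{t+1}$. Therefore
$$\mathcal N':=1+|X_{t+1}'|_*+|q'+\Pi X_{t+1}'|_*\le(1+Cp)\mathcal N_t .$$
Finally, $q_{t+1}=\varrho q'$ with $\varrho=(\gamma_{t+1}+p)/(\gamma_t+p)$. This gives
$$\mathcal N_{t+1}\le(1+2|\varrho-1|)\mathcal N'\le e^{2|\log\varrho|}\mathcal N' .$$

It follows that $\mathcal N_t\le Ce^{CpT+2V}$ for $t\le T$. The last coordinate of $\bar X_t$ has modulus at most $2^{-\lfloor k/2\rfloor}\mathcal N_t$. This is at most $\frac12$ for $k=\lceil C'(1+pT+V)\rceil$ with a large absolute constant $C'$. The error is then at least $1/(32k)=R_0^2/(32k^2)$. ∎

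### A.3 Weak convexity

Let $\vartheta=2\sqrt{\rho/L}$ and
$$f_i(a,b)=\tfrac L4(s_ib+\vartheta a)^2-\tfrac\rho2a^2 .$$
The Hessians have spectrum in $[-\rho,L]$, and $f=\frac L4b^2+\frac\rho2a^2$. Start at $(1,0)$, so that node $i$ holds $(a_t,s_ib_t)$.

Let $\hat a,\hat b$ be the generating functions of $a_t,b_t$ at $z=1/(1+s)$, and put $k=\gamma\lambda L/2$. By (4) and (5),
$$(s+\gamma\rho)\hat a+\tfrac{\gamma L\vartheta}2\hat b=1+s,\qquad(s+\delta)^2\hat b=-ks(\hat b+\vartheta\hat a).$$
Solving gives
$$\hat a=\frac{(1+s)\big((s+\delta)^2+ks\big)}{(s+\gamma\rho)(s+\delta)^2+ks(s-\gamma\rho)} .$$
At $s=\gamma\rho/2$, the denominator is at most
$$\tfrac{\gamma\rho}4\big(3\gamma^2\rho^2+12\delta^2-\gamma^2L\rho/4\big)<0,$$
because $\rho\le L/24$ and $\gamma^2L\rho\ge100\delta^2$. The denominator therefore vanishes at some $s>0$, where the numerator is positive. Thus $\hat a$ has a pole with $|z|<1$, and $(a_t)$ is unbounded. ∎

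## Appendix B. Proof of Theorem 1

All second moments below are finite, since the horizon is finite and the gradients are Lipschitz.

### B.1 Useful inequalities

The eigenspaces of $W$ are orthogonal and $K$ vanishes on the consensus direction. It therefore suffices to prove Lemmas 3–5 for one eigenvalue $\lambda\ne1$. Write $\delta=1-\lambda$. We have $1-|\lambda|\ge p/2$, and $1-|\lambda|\ge c/2$ when $\lambda<0$.

Let $\varphi$ be a real rational function without poles in the closed unit disc, and let $\hat s(z)=\sum_{t\le T}s_tz^t$. Parseval's identity, with normalized measure on $|z|=1$, gives
$$\langle s,\varphi(S)s\rangle=\int\operatorname{Re}\varphi\,|\hat s|^2,\qquad\|\varphi(S)s\|^2\le\int|\varphi|^2|\hat s|^2 .\tag{6}$$

Let $\iota_j$ be the unit impulse at time $j$. For an admissible schedule, $\|S\|_\gamma\le1+\alpha p$. Summing geometric series gives
$$\|B\|_\gamma\lesssim\frac1{1-|\lambda|},\qquad\|B\iota_j\|_\gamma^2\lesssim\frac{\gamma_j}{1-|\lambda|}.$$
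The operator $(I-S^2)B=I+\lambda S-(1-\lambda^2)S^2B$ thus has norm at most $C$. Hence, for $P\in\{I,M\}$,
$$\|PB\|_\gamma\lesssim\frac1{1-|\lambda|}+\frac1c,\qquad\|PB\iota_j\|_\gamma^2\lesssim\gamma_j\Big(\frac1p+\frac1{c^2}\Big).\tag{7}$$
The operator bounds also hold in the unweighted norm.

Now let $\lambda\ge0$. On the unit circle, $k(z)=(1-z)/(1-\lambda z)$ satisfies
$$\operatorname{Re}k=\tfrac{1+\lambda}2|k|^2,\qquad\text{so that}\qquad|k|\le2,\quad\lambda|k|^2\le1 .\tag{8}$$
The identities $(I-S)B=I-\delta SB$ and $\Gamma SB-SB\Gamma=B(\Gamma S-S\Gamma)B$ give
$$K=H(S)\Gamma-\mathcal E,\qquad\mathcal E=\lambda\delta SB^2(\Gamma S-S\Gamma)B .$$
Since $\|\Gamma S-S\Gamma\|_\gamma\lesssim\alpha p^2/L$, we obtain
$$\|P\mathcal E\|_\gamma\lesssim\delta\cdot\frac1p\cdot\frac1{\delta^2}\cdot\frac{\alpha p^2}L\lesssim\frac\alpha L\qquad(\lambda\ge0).\tag{9}$$

**Proof of Lemma 3.** *Case $\lambda\ge0$.* We have $H=\frac\lambda\delta k(1-k)$. By (8), on the unit circle,
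$$\operatorname{Re}H\ge\tfrac\lambda\delta(\operatorname{Re}k-|k|^2)=-\tfrac\lambda2|k|^2\ge-\tfrac12,\qquad|(1-z^2)H|=\lambda|1+z||k|^2\le2 .$$
Then (6) gives
$$\langle\Gamma v,MH(S)\Gamma v\rangle\ge-\tfrac3c\|\Gamma v\|^2\ge-\tfrac{3\alpha}L\|v\|_\gamma^2 .$$
Together with (9), this proves the case.

*Case $\lambda=-\nu<0$.* Here $\nu^2\le\theta$. Put
$$b=\frac1{1+\nu z},\qquad Q(z)=\nu z(z-1)(1-\theta z^2),\qquad \Theta=(1-\theta z^2)H=Qb^2 .$$
We first show that
$$\operatorname{Re}\Theta\ge2c|b|^2-C\qquad\text{on }|z|=1.\tag{10}$$
For $\nu<\frac12$, both $b$ and $\Theta$ are bounded, so (10) holds. For $\nu\ge\frac12$, expand the quartic $Q$ at $z_0=-1/\nu\in[-2,-1]$. Since $z-z_0=1/(\nu b)$,
$$|\Theta-Q(z_0)b^2-Q'(z_0)b/\nu|\le C .$$
Direct computation gives
$$Q(z_0)=-\frac{(1+\nu)(\theta-\nu^2)}{\nu^3}\le0,\qquad Q'(z_0)=\frac{(2+\nu)(\theta-\nu^2)+2\theta(1+\nu)}{\nu^2}\ge\frac{2\theta(1+\nu)}{\nu^2}.$$
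Also $2\operatorname{Re}b=1+(1-\nu^2)|b|^2$. Therefore
$$\operatorname{Re}\Theta\ge\frac{1+\nu}{\nu^3}\big[\theta(1-\nu^2)-(\theta-\nu^2)\big]|b|^2-C=\frac{1+\nu}\nu\,c\,|b|^2-C,$$
which implies (10).

Next, let $q=\Gamma Bv$ and $\tilde S=\Gamma S\Gamma^{-1}$. Then $\|\tilde S-S\|\le\alpha p\le\alpha c$ and $\Gamma v=(I-\lambda\tilde S)q$. Moreover,
$$c\langle v,MKv\rangle_\gamma=\big\langle(I-\lambda\tilde S)q,\ \lambda S(cMB)(I-\tilde S)q\big\rangle .$$
By (7), $\|cMB\|\le C$. Replacing $\tilde S$ by $S$ therefore changes the right side by at most $C\alpha c\|q\|^2$.

After this replacement, the right side equals $\langle s,\Theta(S)s\rangle$, where $s=(I-\lambda S)q$ and $q=Bs$. By (6) and (10), this is at least $2c\|q\|^2-C\|s\|^2$. For small $\alpha$, we conclude that $c\langle v,MKv\rangle_\gamma\ge-C\|s\|^2$.

Finally,
$$\|s\|\le\|\Gamma v\|+\alpha c\|q\|\le\|\Gamma v\|+2\alpha\|s\|,$$
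so $\|s\|^2\lesssim\gamma\|v\|_\gamma^2$. The claim follows from $\gamma/c\le\alpha/L$. ∎

**Proof of Lemma 4.** The first bound follows from (7), since $(\lambda^t)_t=B\iota_0$ and $c\ge p$.

For the second, $(I-S)Z=\iota_0Z$ and
$$\|\Gamma B\iota_0\|_\gamma^2\le\gamma_0^3\sum_t\big((1+\alpha p)^3(1-p)\big)^t\lesssim\gamma_0^3/p .$$
Now use $\|PB\|_\gamma\lesssim1/p$.

For the third, the $\xi_j$ are martingale differences. It thus suffices to show $\|PK\iota_j\|_\gamma^2\lesssim\gamma^3N$ for all $j$ and $\lambda$. Write $PK\iota_j=\lambda SPB\,\Gamma y$ with $y=\iota_j-\delta SB\iota_j$.

- If $\lambda\ge0$, then $\sum_t|y_t|\le2$. The triangle inequality and the second bound in (7) give $C\gamma^3(1/p+1/c^2)$.
- If $\lambda<0$, then $\|\Gamma y\|_\gamma^2\lesssim\gamma^3/c$ and $\|PB\|_\gamma\lesssim1/c$. These give $C\gamma^3/c^3$. ∎

**Proof of Lemma 5.** The weights are supported where $\gamma_t=\gamma$. They satisfy $w_t\lesssim1/T$, $\|w\|^2\lesssim1/T$ and $\|(I-S)^\top w\|^2\lesssim T^{-3}$. By Jensen's inequality, every sequence $s$ obeys
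$$\Big|\sum_tw_ts_t\Big|^2\lesssim\frac{\|s\|_\gamma^2}{\gamma T}.\tag{11}$$

If $\lambda\ge0$, then (9) and (11) handle the term $\mathcal Ev$. In the remaining term $H(S)\Gamma v=(I-S)\lambda SB^2\Gamma v$, move $I-S$ onto $w$. This gives the bound $C\gamma T^{-3}p^{-4}\|v\|_\gamma^2$, which suffices because $T\ge\gamma L/p^2$.

If $\lambda<0$, use $\delta B=I-\lambda(I-S)B$, $\delta\ge1$ and $T\ge1/c$ to get $\|B^\top w\|^2\lesssim1/T$. Also $\|\Gamma(I-S)Bv\|^2\lesssim\gamma c^{-2}\|v\|_\gamma^2$. The resulting bound $C\gamma c^{-2}T^{-1}\|v\|_\gamma^2$ suffices because $\gamma L\le c$. ∎

### B.2 Convex case

Let $G^\star=\nabla F(x^\star)$, whose node average is zero. Put
$$e_t=X_t-x^\star,\qquad u_t=G_t-G^\star,\qquad D(X)=F(X)-f^\star-G^\star\cdot(X-x^\star).$$
The function $D$ is nonnegative, convex and $L$-smooth, and $\nabla D(X_t)=u_t$. Write $D_t=D(X_t)$ and
$$J=\mathbb E\langle u,e\rangle_\gamma,\qquad\mathcal B=R_0^2+T\gamma^2\sigma^2/n+TLN\gamma^3\sigma^2 .$$
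Convexity and cocoercivity give
$$\mathbb E\sum_t\gamma_tD_t\le J,\qquad\mathbb E\|u\|_\gamma^2\le LJ .\tag{12}$$

By (4),
$$e=\bar e-Ku+\eta,\qquad\eta=(W^t\Pi X_0)_t-KG^\star-K\xi .$$
Since $|G^\star|\le|\Pi G_0|+L|e_0|$, each of $|e_0|^2$, $|\Pi X_0|^2/c$ and $|G^\star|^2/L^2$ is at most $C\chi R_0^2$. As $L\gamma_0/p\le1/\chi$, Lemma 4 yields
$$L\,\mathbb E\|P\eta\|_\gamma^2\lesssim\mathcal B\qquad\text{for }P\in\{I,M\}.\tag{13}$$
We prove $J\lesssim\mathcal B$ by estimating $\mathbb E\langle u,Me\rangle_\gamma$ from both sides.

**Lower estimate.** By convexity, $u_t\cdot(e_t-e_{t-2})\ge D_t-D_{t-2}$. This also holds for $t=0,1$, because $D(x^\star)=0$. Summation by parts gives
$$\langle u,(I-S^2)e\rangle_\gamma\ge-\sum_{t\le T-2}(\gamma_{t+2}-\gamma_t)D_t\ge-3\alpha p\sum_t\gamma_tD_t .$$
Since $p\le c$, we get $\mathbb E\langle u,Me\rangle_\gamma\ge(1-3\alpha)J$.

**Average sequence.** Expand the square of $\bar e_{t+1}=\bar e_t-\gamma_t(\bar u_t+\bar\xi_t)$, take expectations, and sum. With (12), this gives
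$$\mathbb E\langle u,\bar e\rangle_\gamma\le\alpha J+C\mathcal B .$$
The rest of $M\bar e$ is $\theta/c$ times
$$(I-S^2)\bar e=(\iota_0+\iota_1)\bar e_0-(S+S^2)\Gamma\bar u-(S+S^2)\Gamma\bar\xi .$$
We bound the three contributions to $\mathbb E\langle u,M\bar e\rangle_\gamma$ in turn.

- Since $e_1=W(e_0-\gamma_0g_0)$, we have $\mathbb E(|u_0|+|u_1|)\lesssim L(\sqrt\chi R_0+\gamma_0\sigma)$. The first contribution is therefore at most $C\frac{\gamma_0L}c(\chi R_0^2+\gamma_0^2\sigma^2)\lesssim\mathcal B$.
- The second is at most $C\frac\gamma c\mathbb E\|u\|_\gamma^2\le C\alpha J$.
- The third is at most $\frac Cc\sqrt{LJ\cdot T\gamma^3\sigma^2}\lesssim\sqrt{J\mathcal B}$, because $N\ge c^{-2}$.

**Disagreement.** Lemma 3 and (12) give $-\mathbb E\langle u,MKu\rangle_\gamma\le C\alpha J$. By (12) and (13), $\mathbb E\langle u,M\eta\rangle_\gamma\le C\sqrt{J\mathcal B}$.

Combining these estimates,
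$$(1-3\alpha)J\le C\alpha J+C\sqrt{J\mathcal B}+C\mathcal B .$$
Hence $J\lesssim\mathcal B$ for small $\alpha$.

**The output.** Jensen's inequality and (12) give $\mathbb ED(\hat X)\lesssim\mathcal B/(\gamma T)$. Since $\Pi X=-Ku+\eta$, Lemma 5 and (11)–(13) give $L\,\mathbb E|\Pi\hat X|^2\lesssim\mathcal B/(\gamma T)$.

Let $\hat x$ be the node average of $\hat X$, so that $D(\hat x)=f(\hat x)-f^\star$. Smoothness and the bound $|\nabla D|^2\le2LD$ yield
$$\frac1n\sum_if(\hat x_i)-f^\star\le D(\hat x)+\frac L2|\Pi\hat X|^2\le2D(\hat X)+\frac{3L}2|\Pi\hat X|^2 .$$
This proves (2).

For the iteration count, take
$$\gamma=\min\Big\{\frac{\alpha c}L,\ \frac{n\varepsilon}{\sigma^2},\ \sqrt{\frac\varepsilon{LN\sigma^2}},\ \frac{pR_0}{\sqrt{L\varepsilon}}\Big\},\qquad T=\max\Big\{2T_0,\Big\lceil\frac{R_0^2}{\gamma\varepsilon}\Big\rceil\Big\}.$$
The last entry of the minimum ensures that $T_0=\mathcal O\big(p^{-1}\log(2\chi)+p^{-1}\sqrt{LR_0^2/\varepsilon}\big)$. The error is at most $C\varepsilon$, and rescaling $\varepsilon$ finishes the proof. ∎

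### B.3 Non-convex case

The stepsize is now constant. Put
$$\omega=4\rho\gamma\le4\alpha,\qquad\kappa=\frac\gamma{c^2}+\frac{\gamma\omega}{p^2}\le\frac{\gamma L_\rho}L\le\frac\alpha L .$$
The function $F+\frac\rho2|\cdot|^2$ is convex and $2L$-smooth. Its Bregman divergence is therefore at least $\frac1{4L}$ times the squared difference of its gradients. Using $|a+b|^2\ge\frac12|a|^2-|b|^2$, we obtain for all $X,X'$
$$F(X')\ge F(X)+\nabla F(X)\cdot(X'-X)+\frac1{8L}|\nabla F(X')-\nabla F(X)|^2-\rho|X'-X|^2 .\tag{14}$$

**Exponential averages.** Let $\pi_0$ be the point mass at the proximal point $\bar X_0^+$. Let $\pi_{t+1}$ be the mixture of $\pi_t$, with weight $1-\omega$, and the point mass at $X_t$, with weight $\omega$. These measures are used only in the analysis.

Let $A_t$, $m_t$ and $\Phi_t$ be the means of $X$, $\nabla F(X)$ and $F(X)$ under $\pi_t$. Define
$$r_t=X_t-A_t,\qquad v_t=G_t-m_t,$$
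$$Q_t=\int|X-A_t|^2d\pi_t,\qquad\Sigma_t=\int(\nabla F(X)-m_t)\cdot(X-A_t)\,d\pi_t .$$
Then $A_{t+1}=A_t+\omega r_t$ and $m_{t+1}=m_t+\omega v_t$. The second moments start at zero and obey
$$Q_{t+1}=(1-\omega)(Q_t+\omega|r_t|^2),\qquad\Sigma_{t+1}=(1-\omega)(\Sigma_t+\omega\,v_t\cdot r_t).$$
Monotonicity of $\nabla F+\rho I$ implies $\Sigma_t+\rho Q_t\ge0$. Summing the recursions therefore gives
$$\sum_{t\le T}Q_t+\frac{Q_{T+1}}\omega\le\|r\|^2,\qquad\sum_{t\le T}(\Sigma_t+2\rho Q_t)\le(1-\omega)\big(\langle v,r\rangle+2\rho\|r\|^2\big).\tag{15}$$

Apply (14) with $X=\bar X_0^+$ and $X'=\bar X_0$, noting that $\bar m_0=4\rho\bar r_0$. This gives
$$3\rho|\bar r_0|^2+\tfrac1{8L}|\nabla F(\bar X_0)-m_0|^2\le F_0 .$$
Consequently,
$$\rho|\bar r_0|^2\le F_0,\qquad\zeta^2:=|\Pi m_0|^2\lesssim L(F_0+L\tilde R_0^2).\tag{16}$$

In this subsection, let $\eta=(W^t\Pi X_0)_t-K\xi$, so that $\Pi X=-KG+\eta$. A geometric sum and Lemma 4 give
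$$\mathbb E\|\eta\|^2\lesssim|\Pi X_0|^2/p+T\gamma^2N\sigma^2 .$$
Put $U=\|v\|^2+\zeta^2/\omega$ and $\mathcal Z=\kappa U+L\|\eta\|^2$.

**Lemma 6.** *On every sample path,*
$$L\|\Pi A\|^2+\rho\|\Pi r\|^2\lesssim\mathcal Z,\qquad\langle v,\Pi r\rangle+\frac{6L}\omega|\Pi A_{T+1}|^2\le\frac{\|v\|^2}{64L}+C\mathcal Z .$$

*Proof.* Define $\Omega$ by $(\Omega y)_0=0$ and $(\Omega y)_{t+1}=(1-\omega)(\Omega y)_t+\omega y_t$. It commutes with $K$, and it satisfies $\|\Omega y\|\le\|y\|$ and $|(\Omega y)_{T+1}|^2\le\omega\|y\|^2$.

Let $\ell_t=(1-\omega)^t\Pi m_0$ and $\tilde v=(I-\Omega)\Pi G=\Pi v+\ell$. Then $\|\ell\|^2\le U$ and $\|\tilde v\|^2\le2U$. Since $\Pi A_0=0$, setting $b=-\Omega KG$ gives
$$\Pi A=b+\Omega\eta,\qquad\Pi r=-K\tilde v+(I-\Omega)\eta,\qquad b_{t+1}-b_t=-\omega(K\tilde v)_t .\tag{17}$$

Fix an eigenvalue $\lambda\ne1$, and put $s=B^2\tilde v$ and $d=(I-S)s$. Then $(K\tilde v)_t=\gamma\lambda d_{t-1}$, and hence $b_t=-\gamma\omega\lambda s_{t-2}$. We have $\|B\|\le2/p$. Also $\|K\|\lesssim\gamma/p$ for $\lambda\ge0$, by (8), and $\|K\|\lesssim\gamma/c^2$ for $\lambda<0$. Since $\rho\gamma\le c^2$, it follows that
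$$\|b\|^2\lesssim\kappa^2U,\qquad\rho\|K\tilde v\|^2\lesssim\kappa U .\tag{18}$$
Together with (17), this proves the first claim.

For the second claim, we show on each eigenspace that
$$-\langle\tilde v,K\tilde v\rangle+\frac{|b_{T+1}|^2}{8\kappa\omega}\le C\kappa\|\tilde v\|^2 .\tag{19}$$
For $\lambda<0$, this follows from $\|K\|\lesssim\kappa$ and $|b_{T+1}|\le4\omega\kappa\|\tilde v\|$.

For $\lambda\ge0$, the identity $\tilde v=(I-\lambda S)^2s$ reads $\tilde v_t=d_t-\lambda^2d_{t-1}+\delta^2s_{t-1}$. Hence
$$2\,\tilde v_t\cdot d_{t-1}\ge|d_t|^2-|d_{t-1}|^2-|d_t-d_{t-1}|^2+\delta^2\big(|s_{t-1}|^2-|s_{t-2}|^2\big).$$
By (8), $\|(I-S)d\|=\|k(S)^2\tilde v\|\le4\|\tilde v\|$. Summing over $t$ gives
$$\langle\tilde v,K\tilde v\rangle\ge\tfrac12\gamma\lambda\delta^2|s_{T-1}|^2-8\gamma\|\tilde v\|^2 .$$
This implies (19), because $\kappa\ge\gamma\omega/p^2$, $p\le2\delta$ and $\gamma\le\kappa$.

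It remains to replace $\tilde v$ by $v$ in the first argument. Summation by parts, Young's inequality and (18) give
$$\langle\ell,K\tilde v\rangle=-\frac{\ell_T\cdot b_{T+1}}\omega-\langle S\ell,b\rangle\le\frac{|b_{T+1}|^2}{16\kappa\omega}+C\kappa U .$$
Adding this to (19), we get
$$-\langle v,K\tilde v\rangle+\frac{|b_{T+1}|^2}{16\kappa\omega}\le C\kappa U .$$
For small $\alpha$, we have $12L\le1/(16\kappa)$. The second claim now follows from (17) and the two bounds
$$|\Pi A_{T+1}|^2\le2|b_{T+1}|^2+2\omega\|\eta\|^2,\qquad\langle v,(I-\Omega)\eta\rangle\le\frac{\|v\|^2}{64L}+64L\|\eta\|^2 .\qquad∎$$

**Descent.** Let $\Lambda_t=\Phi_t-m_t\cdot\Pi A_t$. Then $\Lambda_0=f(\bar X_0^+)\le f(\bar X_0)$. Integrate (14) over $X'\sim\pi_t$ with $X=\bar A_t$. Jensen's and Young's inequalities give
$$\Lambda_t\ge f^\star-3L|\Pi A_t|^2-\rho Q_t .\tag{20}$$
Integrating instead with $X=X_t$ gives
$$\frac{\Phi_{t+1}-\Phi_t}\omega=F(X_t)-\Phi_t\le G_t\cdot r_t-\frac{|v_t|^2}{8L}+\rho(|r_t|^2+Q_t).$$
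The increment of $m_t\cdot\Pi A_t$ equals $\omega(m_t\cdot\Pi r_t+v_t\cdot\Pi A_t+\omega\,v_t\cdot\Pi r_t)$. Subtracting it, we obtain
$$\frac{\Lambda_{t+1}-\Lambda_t}\omega+\frac{|v_t|^2}{8L}\le\bar G_t\cdot\bar r_t+(1-\omega)\,v_t\cdot\Pi r_t-v_t\cdot\Pi A_t+\rho(|r_t|^2+Q_t).$$
Sum over $t\le T$. Apply (20) at time $T+1$, then (15), Lemma 6, and Young's inequality for $\langle v,\Pi A\rangle$. The result is
$$\frac{\|v\|^2}{16L}\le\frac{F_0}\omega+\langle\bar G,\bar r\rangle+2\rho\|\bar r\|^2+C\mathcal Z .\tag{21}$$

**Average sequence.** Define
$$J'=\mathbb E\Big[\frac{\|v\|^2}L+\rho\|\bar r\|^2\Big],\qquad\mathcal B'=\frac{F_0+\kappa\zeta^2}\omega+\frac{T\gamma\sigma^2}n+\frac{L|\Pi X_0|^2}p+TLN\gamma^2\sigma^2 .$$
Then $\mathbb E\mathcal Z\lesssim\alpha J'+\mathcal B'$.

We have $\bar r_{t+1}=(1-\omega)\bar r_t-\gamma\bar g_t$. Hence $h_t=\bar m_t+4\rho\bar r_t$ satisfies
$$h_0=8\rho\bar r_0,\qquad h_{t+1}=(1-\omega)h_t-\omega\bar\xi_t .$$
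With (16), this gives $\mathbb E\|h\|^2\lesssim\rho\mathcal B'$. Since $\bar G=\bar v+h-4\rho\bar r$, we deduce that $\gamma\,\mathbb E\|\bar g\|^2\lesssim\alpha J'+\mathcal B'$. Expanding $|\bar r_{t+1}|^2$ and summing now yields
$$\mathbb E\langle\bar G,\bar r\rangle+4\rho\,\mathbb E\|\bar r\|^2\le\frac{|\bar r_0|^2}\gamma+\gamma\,\mathbb E\|\bar g\|^2\le C\alpha J'+C\mathcal B' .\tag{22}$$

Inequalities (21) and (22) give $J'\le C\alpha J'+C\mathcal B'$. Hence $J'\lesssim\mathcal B'$ for small $\alpha$.

It follows that $L\,\mathbb E\|\Pi A\|^2$, $\rho\,\mathbb E\|r\|^2$ and $\mathbb E\|\bar m\|^2/\rho$ are each at most $C\mathcal B'$. By (22) and Lemma 6, the same upper bound holds for
$$\mathbb E\langle v,r\rangle=\mathbb E\big[\langle\bar G,\bar r\rangle-\langle\bar m,\bar r\rangle+\langle v,\Pi r\rangle\big].$$

**Stationarity.** Let $y=\bar A_t^+$. Add (14) for the pairs $(X,y)$ and $(y,X)$, and integrate over $X\sim\pi_t$:
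$$\Sigma_t+(m_t-\nabla F(y))\cdot(A_t-y)\ge\frac{|m_t-\nabla F(y)|^2}{4L}-2\rho\big(Q_t+|A_t-y|^2\big).$$
Split $A_t-y=\Pi A_t+(\bar A_t-y)$ and use $\nabla f(y)=4\rho(\bar A_t-y)$. Two applications of Young's inequality give
$$\frac{|\nabla\phi(\bar A_t)|^2}{16\rho}=\rho|\bar A_t-y|^2\le\Sigma_t+2\rho Q_t+3L|\Pi A_t|^2+\frac{|\bar m_t|^2}{4\rho}.$$
By (15) and the preceding bounds, the sum of the right side over $t\le T$ has expectation at most $C\mathcal B'$. Since $|\nabla\phi(\bar X_t)-\nabla\phi(\bar A_t)|\le10\rho|\bar r_t|$, we conclude that
$$\sum_{t\le T}\mathbb E|\nabla\phi(\bar X_t)|^2\lesssim\rho\mathcal B' .$$

Finally, (16) and $\kappa/\gamma\le L_\rho/L$ give $\kappa\zeta^2/\gamma\lesssim L_\rho(F_0+L\tilde R_0^2)$. Together with $\rho/p\le L_\rho\le1/\gamma$, this proves (3). The iteration count follows by taking
$$\gamma=\min\Big\{\frac\alpha{L_\rho},\ \frac{n\varepsilon}{\rho\sigma^2},\ \sqrt{\frac\varepsilon{\rho LN\sigma^2}}\Big\}$$
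and rescaling $\varepsilon$ by an absolute constant. ∎
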